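\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,vlined,ruled]{algorithm2e}
\DontPrintSemicolon
\SetKwInput{Input}{Input}
\SetKwInput{Output}{Output}
\SetKwProg{Proc}{Procedure}{}{}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Proving Linear-Time Assignments on Trees\\ Optimal by Orienting Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the costs of an assignment problem are distances in a weighted tree, an
optimal solution can be found in linear time by repeatedly pairing the objects
at a leaf and handing the rest to its neighbour.
Kriege, Giscard, Bause and Wilson proved this by determining how many assignment
paths use each edge.
In this paper, we give a proof that counts no paths.
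Each iteration of the algorithm orients one edge, every output pair is joined by
a directed walk, and a telescoping sum shows that such an assignment is optimal.
The formula for the optimal cost and its $\ell_1$ embedding then follow as
consequences.
\end{abstract}

\section{Introduction}
Structured data are often compared by finding a cheapest bijection between their
parts. The Hungarian method solves this assignment problem in cubic
time~\cite{Burkard}.
For costs given by a tree, Kriege et al.~\cite[Theorem~3]{Kriege} showed that a
leaf-pruning algorithm solves it in linear time, and they built an approximation
of the graph edit distance on this result.
Their theorem is our subject.

The optimal cost is known from the theory of optimal transport. Each edge
contributes its weight times its \emph{imbalance}, the absolute difference
between the numbers of objects of the two sets on one of its sides.
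This formula goes back at least to Charikar~\cite{Charikar} for masses on leaves.
Evans and Matsen~\cite{Evans} derived the general case from
Kantorovich--Rubinstein duality.
Other proofs use Lipschitz-free spaces or a two-phase transport
procedure~\cite{Mathey}, or pass through network flows~\cite{Peyre,Skandalis}.
Linear-time flow computation on trees is likewise older
than~\cite{Kriege}, see~\cite{Kalantari}, and greedy matching on trees is also
studied in~\cite{McClelland,Backurs,Houry}.

The simplest earlier proof that we know for the optimality of leaf pruning has
three steps:
(i)~rewrite the cost of an assignment in terms of the number of paths crossing
each edge,
(ii)~bound this number from below by the imbalance, and
(iii)~follow the unmatched objects of each subtree through the algorithm to show
that the bound is attained.
This is the route of McClelland and Koslicki~\cite[Section~4]{McClelland} and,
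in a compact recent form, of Lalani~\cite[Appendix~B]{Lalani}.
Kriege et al.\ use the same steps together with an exchange argument.

\subsubsection*{Our contribution}
We prove the theorem of Kriege et al.\ for the same algorithm, with arbitrary
choices of leaves and pairs, and replace all three steps by one telescoping sum.
The proof mentions neither subtrees nor imbalances, so it needs no invariant
relating them to the state of the algorithm. It does not invoke strong duality,
flow decomposition or integrality.

The ingredients are known. Lemma~\ref{lem:directed} is an instance of the easy
direction of complementary slackness~\cite{Burkard}, which we prove directly.
Its height function is the Kantorovich potential on a tree, which Jiradilok and
Kamtue~\cite[Section~3]{Jiradilok} and Bigot and
Fredes~\cite[Eq.~(1.4)]{Bigot} construct from the signed imbalances.
That the objects leaving a leaf all belong to one set is observed
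in~\cite{McClelland,Kriege} on the way to step~(iii).
What we have not seen elsewhere is the use of this observation alone to define
the potential, which makes the counting unnecessary.

\section{Fundamentals}
We keep close to the notation of~\cite{Kriege}.

\subsection{Tree metrics and orientations}
Let $T$ be a tree with $t$ nodes and edge weights
$w : E(T) \to \mathbb{R}_{\geq 0}$.
The \emph{length} of a walk is the sum of the weights of its steps.
The \emph{distance} between two nodes is the length of the path joining them,
which is a shortest walk between them.
An \emph{orientation} turns each edge $xy$ into one of the \emph{arcs} $x \to y$
and $y \to x$. A walk, possibly without steps, is \emph{directed} if each of its
steps follows an arc.

\subsection{The assignment problem}
An instance $(A,B,T,\varrho)$ consists of disjoint sets $A$ and $B$ of $n$
objects each, a weighted tree $T$, and a map $\varrho : A \cup B \to V(T)$, which
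need not be injective.
The cost $c(a,b)$ is the distance between $\varrho(a)$ and $\varrho(b)$.
An \emph{assignment} is a set $M \subseteq A \times B$ in which each object
occurs exactly once. It is \emph{optimal} if it minimises
$c(M) = \sum_{(a,b) \in M} c(a,b)$, and we write $D^c_\mathrm{OA}(A,B)$ for the
minimum.

\section{Optimal assignments from orientations}
We first give a sufficient condition for optimality and then check that leaf
pruning satisfies it. The optimal cost is computed last.

\subsection{A structural result}
Picture the tree with every arc pointing vertically downwards. Every assignment
must cover the same total difference in height, and one that never goes uphill
wastes nothing.

\begin{lemma}\label{lem:directed}
An assignment $M$ is optimal if $T$ has an orientation with a directed walk from
$\varrho(a)$ to $\varrho(b)$ for every $(a,b) \in M$.
\end{lemma}
\begin{proof}
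Choose heights $h : V(T) \to \mathbb{R}$ with $h(x) - h(y) = w(xy)$ for every arc
$x \to y$. As $T$ is a tree, we can do so by fixing one height and extending
outwards.
Along any walk, $h$ drops by at most the length of the walk, and by exactly that
length if the walk is directed. Hence
\begin{equation}\label{eq:pair}
 c(a,b) \geq h(\varrho(a)) - h(\varrho(b))
\end{equation}
for all $a \in A$ and $b \in B$, with equality for $(a,b) \in M$.
Summing over the pairs of any assignment $N$ gives
\begin{equation}\label{eq:sum}
 c(N) \geq \sum_{a \in A} h(\varrho(a)) - \sum_{b \in B} h(\varrho(b)),
\end{equation}
with equality for $N = M$. The right-hand side does not depend on $N$.
\end{proof}

\subsection{Constructing the assignment}
Algorithm~\ref{alg:prune} is the algorithm of~\cite{Kriege}, with the treatment
of the last node, which has no neighbour, written out.

\begin{algorithm}[t]
\caption{Leaf pruning, after~\cite{Kriege}.}\label{alg:prune}
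\Input{An instance $(A,B,T,\varrho)$.}
\Output{An assignment $M$.}
$M \gets \emptyset$\;
for each node $v$, form lists $A_v$ and $B_v$ of the objects of $A$ and $B$
  mapped to $v$\;
\While{$T$ has more than one node}{
  choose any leaf $v$ and let $u$ be its neighbour\;
  \textsc{Pair}$(v)$\;
  move the contents of $A_v$ to $A_u$ and of $B_v$ to $B_u$\;
  delete $v$ from $T$\;
}
\textsc{Pair}$(r)$ for the remaining node $r$\;
\Return{$M$}\;
\BlankLine
\Proc{\textnormal{\textsc{Pair}$(v)$}}{
  \While{$A_v$ and $B_v$ are both non-empty}{
    remove any $a$ from $A_v$ and any $b$ from $B_v$\;
    add $(a,b)$ to $M$\;
  }
}
\end{algorithm}

\begin{theorem}[{\cite[Theorem~3]{Kriege}}]\label{thm:main}
The output of Algorithm~\ref{alg:prune} is an optimal assignment, whichever
leaves and objects are chosen. The algorithm can be run in time $O(n+t)$.
\end{theorem}
\begin{proof}
Each pair uses one object of each set, so the last call of \textsc{Pair} finds
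two lists of equal length. Thus $M$ is an assignment.

After the call \textsc{Pair}$(v)$ at a leaf $v$ with neighbour $u$, at least one
of $A_v$ and $B_v$ is empty. Orient the edge as $v \to u$ if $B_v$ is empty and
as $u \to v$ otherwise. The edge is then deleted, so each edge is oriented once.
Objects of $A$ now move only along arcs, and objects of $B$ only against arcs.
For $(a,b) \in M$, the route of $a$ to the node where the two are paired,
followed by the route of $b$ in reverse, is therefore a directed walk from
$\varrho(a)$ to $\varrho(b)$. By Lemma~\ref{lem:directed}, $M$ is optimal.

For the running time, use linked lists and always take their first elements.
Forming the lists takes time $O(n+t)$, and each of the $n$ pairings and $2(t-1)$
concatenations takes constant time.
Maintain the node degrees and a list of leaves, and find $u$ by scanning the
adjacency list of $v$. Each adjacency list is scanned once, so this takes time
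$O(t)$ in total.
\end{proof}

\subsection{Embedding the optimal costs}
The main theorem is now proved. We recover from it the cost formula and the
embedding of Kriege et al.
For an edge $xy$, the \emph{side of $x$} is the component of $T - xy$ that
contains $x$. Let $A_{xy}$ and $B_{xy}$ be the numbers of objects of $A$ and $B$
mapped to this side. Fix an order of the endpoints of each edge and put
$\phi(A) = [\,w(xy)\,A_{xy}\,]_{xy \in E(T)}$, and likewise for $B$.

\begin{theorem}[{\cite[Theorems~2 and~5]{Kriege}}]\label{thm:cost}
Every instance satisfies
\begin{align*}
 D^c_\mathrm{OA}(A,B) &= \sum_{xy \in E(T)} w(xy)\,|A_{xy} - B_{xy}| \\
                      &= \lVert \phi(A) - \phi(B) \rVert_1 .
\end{align*}
\end{theorem}
\begin{proof}
Given any orientation, let $h(z)$ be the total weight of the arcs $x \to y$ for
which $z$ lies on the side of $x$. Crossing an edge changes only the term of that
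edge, so these are heights as in the proof of Lemma~\ref{lem:directed}.
The lower bound~\eqref{eq:sum} becomes
\[
 \sum_{x \to y} w(xy)\,(A_{xy} - B_{xy}).
\]
It is valid for every orientation and is attained for the one in the proof of
Theorem~\ref{thm:main}. Hence $D^c_\mathrm{OA}(A,B)$ is its maximum over all
orientations. Since $|A| = |B|$, reversing an arc changes the sign of its term,
so the maximum is the sum of the absolute values.
The second equality is the definition of the $\ell_1$ norm.
\end{proof}

The path count with which Kriege et al.\ begin is the equality case of the same
inequality.

\begin{corollary}[{\cite[Lemma~1]{Kriege}}]
If all weights are positive and $N$ is an optimal assignment, then each edge $xy$
lies on the paths of exactly $|A_{xy} - B_{xy}|$ pairs of $N$.
\end{corollary}
\begin{proof}
Take the orientation from the proof of Theorem~\ref{thm:main}, and name the
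endpoints so that $x \to y$.
As $N$ is optimal, \eqref{eq:sum} is an equality, and hence so is~\eqref{eq:pair}
for each $(a,b) \in N$. A step against an arc of positive weight would
make~\eqref{eq:pair} strict, so the path from $\varrho(a)$ to $\varrho(b)$ is
directed.
Thus every object of $B$ on the side of $x$ has its partner on that side, and the
paths through $xy$ are those of the other $A_{xy} - B_{xy}$ objects of $A$ there.
\end{proof}

\section{Conclusion}
Leaf pruning is optimal because it never sends objects of both sets over the same
edge. A run therefore orients the tree, and the resulting heights certify its
output. The number of objects sent over an edge, on which the earlier analyses
rest, is not needed for this and can be deduced afterwards.

\end{document}
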